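# Scheduled Experts: Optimal Regret Bounds for Every Pattern of Sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking regret of the sleeping experts problem as a function of the *schedule*, the sequence of sets of awake experts. Earlier work measured the value of advance knowledge for experts that can only die. We allow arbitrary schedules. With full information, we determine the minimax regret of every known schedule up to a universal constant. It depends only on how many times each ordering uses each expert, and it is always $O(\sqrt{KT})$ for $K$ experts and $T$ rounds. A single algorithm that is told nothing comes within a factor $O(\sqrt{\log K})$ of this value on every schedule. With bandit feedback, advance knowledge is worth a polynomial factor. If the awake set changes $m$ times, knowing the schedule improves the regret from order $\sqrt{KT}\,m^{1/2}$ to $\tilde O(\sqrt{KT}\,m^{1/4})$, and no bound of this form holds with a smaller exponent.

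## 1 Introduction

The sleeping experts problem is a repeated game in which Learner distributes its play over those of $K$ experts that are currently awake, after which Nature assigns the losses. Since no expert need be awake throughout, Learner competes with the best *ordering*, which always follows its first awake expert. The worst-case value of this *ranking regret* is $\Theta(\sqrt{KT\log K})$ (Kleinberg et al., 2010).

That worst case relies on a schedule that is hidden from Learner. In many applications the schedule is public: advertising contracts have dates, machines have maintenance plans, and staff have rosters. Shayestehmanesh, Azami and Mehta (2019) asked what such knowledge is worth. They considered *dying* experts, which never wake up again, and showed that knowing the order of dying lowers the worst-case regret to $\Theta(\sqrt{KT})$. Their explanation is that at most $2^{K-1}$ of the $K!$ orderings are *effective*, meaning that they behave differently from one another. They also asked whether this notion extends to bandits.

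Their count uses the fact that the awake sets are nested. On a general schedule all $K!$ orderings can be effective. We replace the count with a property that holds on every schedule: the behavior of an ordering is determined by its *usage vector*, which records how many times it plays each expert. Applied to random samples of rounds, this property controls the geometry of the set of orderings at every scale.

**Contributions.** Let $T_i(\pi)$ be the number of rounds in which ordering $\pi$ plays expert $i$. Our first main result (Theorems 5 and 6) is that the minimax regret of every known schedule is, up to universal constants,
$$\mathsf E\max_\pi\sum_{i=1}^K\big|Z_i(T_i(\pi))\big|,$$
where $Z_1,\dots,Z_K$ are independent simple random walks. In particular, the $O(\sqrt{KT})$ rate for dying experts holds without any restriction on the schedule.

For unknown schedules, we give one algorithm whose regret against each $\pi$ is $O\big(\sum_i\min\{T_i(\pi),\sqrt{T_i(\pi)\log K}\}\big)$, together with a matching lower bound (Theorems 3 and 4). Hence there is no schedule on which advance knowledge saves more than a factor $O(\sqrt{\log K})$.

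Our second main result (Theorem 7) concerns bandits with oblivious losses. On every known schedule with $m$ changes, regret $\tilde O(\sqrt{KT}(m+1)^{1/4})$ is achievable. For $m$ of order $K$ this is $\tilde O(K^{3/4}\sqrt T)$, whereas an unknown schedule forces $\Omega(K\sqrt T)$. Theorem 9 shows that the exponent $1/4$ cannot be lowered. We do not know whether the bound is tight for each intermediate value of $m$.

Our algorithms are not computationally efficient. The hardness result of Kanade and Steinke (2014) suggests that this is unavoidable for general schedules. Complete proofs of the statements that are sketched or deferred appear in the appendix.

## 2 Background and related work

There are $K\ge2$ experts. A schedule is a sequence $S=(S_1,\dots,S_T)$ of nonempty subsets of $[K]$. In round $t$, Learner sees $S_t$ and plays a distribution $p_t$ on it. Nature then reveals $\ell_t\in[0,1]^K$, and Learner suffers $\hat\ell_t=p_t\cdot\ell_t$. Let $\Pi$ be the set of orderings of $[K]$, and let $\pi(t)$ be the first member of $S_t$ in $\pi$. The regret against $\pi$ and the ranking regret are
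$$R_\pi=\sum_{t=1}^T(\hat\ell_t-\ell_{\pi(t),t}),\qquad R_\Pi=\max_{\pi\in\Pi}R_\pi .$$
We write $V(S)$ for the minimax value of $R_\Pi$ when $S$ is known from the start. A *day* is a maximal run of rounds with the same awake set, and a *night* separates two days. There are $m$ nights and $n=m+1$ days.

The *behavior* of $\pi$ is $(\pi(1),\dots,\pi(T))$, and $\mathcal E$ is the set of behaviors. We equip it with the distance $d(\pi,\pi')=|\{t:\pi(t)\ne\pi'(t)\}|$. The usage vector of $\pi$ is $\mathbf T(\pi)=(T_1(\pi),\dots,T_K(\pi))$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tilde O$ hides powers of $\log(KT)$.

**Related work.** The closest results are those of Kleinberg et al. (2010) and Shayestehmanesh et al. (2019). Besides the bounds above, the former place the worst-case bandit regret between $\Omega(K\sqrt T)$ and $O(K\sqrt{T\log K})$. The latter obtain $O(\sqrt{Tl\log K})$ for dying experts when the best ordering uses $l$ experts. Neu and Valko (2014) and Saha et al. (2020) study awake sets drawn at random independently of the losses, whereas our losses may depend arbitrarily on the schedule. Nguyen and Mehta (2024) study per-action regret, which is a different benchmark.

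Once the schedule is known, orderings are static experts. Regret against static experts is classically tied to Rademacher complexity (Cesa-Bianchi et al., 1997; see Rakhlin and Sridharan, 2016, for many actions). Our contribution in Section 4 is to evaluate this complexity on every schedule and to approach it without knowing the schedule. Our algorithm combines chaining (Cesa-Bianchi and Lugosi, 1999) with betting and a surrogate loss for constraints (Cutkosky and Orabona, 2018). Liautaud et al. (2025) use a similar combination for regression.

Section 5 uses covers by lists, an idea from multiclass learning (Brukhim et al., 2022; Charikar and Pabbaraju, 2023) that Hanneke et al. (2026) apply to realizable bandit classification. It borrows two ideas from the work of Zhang (2026) on switching regret: testing dyadic intervals with a random sensitivity, and paying for exploration out of the improvement found. It also uses arm-dependent learning rates (compare Lattimore, 2015) and a biased loss estimate in the spirit of Neu (2015).

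## 3 Number of effective experts in sleeping experts setting

We begin with the property on which the rest of the paper depends. In polyhedral terms, its first claim is the known correspondence between acyclic orientations of a hypergraph and vertices of its polytope (Benedetti et al., 2019).

**Theorem 1.** *On any sequence of $s$ nonempty subsets of $[K]$, two orderings with the same usage vector have the same behavior. Hence there are at most $\binom{K+s-1}{s}$ behaviors, and at most $\binom{K+h}{K}^2$ of them are within distance $h\in\mathbb N$ of a given behavior.*

*Proof.* Let $r(i)$ be the position of $i$ in $\pi$. Then $r(\pi'(t))\ge r(\pi(t))$ for every $t$, with equality only if $\pi'(t)=\pi(t)$. If the usage vectors agree, the two sides have the same sum over $t$, so the behaviors agree.

A usage vector is a nonnegative integer vector with sum $s$, which gives the first count. If $d(\pi,\pi')\le h$, then $\mathbf T(\pi')-\mathbf T(\pi)$ is a difference of two nonnegative integer vectors with sums at most $h$. This gives the second count. ∎

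Taking one round from each day shows that any schedule with $m$ nights has at most $2^{K+m}$ effective orderings, however many experts wake up or fall asleep each night.

We need two further consequences. For $B\subseteq[K]$, let $\pi^B$ list the members of $B$ in the order of $\pi$, followed by the other experts in numerical order. If $\pi(t)\in B$ then $\pi^B(t)=\pi(t)$, so
$$d(\pi,\pi^B)\le\sum_{i\notin B}T_i(\pi).\tag{1}$$
Let $\mathcal E_B$ be the set of behaviors of the orderings $\pi^B$.

**Lemma 1.** *Every subset of $\mathcal E_B$ of diameter at most $r$ can be partitioned into at most $e^{17|B|}$ sets of diameter at most $r/2$.*

A *list policy* $\Lambda$ assigns to each day $x$ a set $\Lambda(x)$ of experts that are awake on that day. It *covers* $\pi$ if on every day it contains the expert that $\pi$ plays.

**Lemma 2.** *For every $s\in[K]$ there is a family $\mathcal L$ of list policies with lists of size $\tilde O(K/s)$ and $\ln|\mathcal L|=\tilde O(s)$, such that every ordering is covered by a member of $\mathcal L$.*

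## 4 Regret bounds for known and unknown schedules

Rounds with one awake expert contribute no regret, and Learner can ignore them. Throughout this section we delete them, so that $|S_t|\ge2$ and neither $T$ nor $T_i(\pi)$ counts them. We first describe an algorithm that serves both cases.

### 4.1 A chaining algorithm

A sequence of nonempty sets $(N_k)_{k\ge0}$ is *admissible* if $|N_0|=1$ and $|N_k|\le2^{2^k}$. Define
$$\psi_k(x)=\min\{\sqrt{2^kx},\ x^2/2^k\}.$$

A *bettor* with integer parameter $h\ge1$ chooses a stake $w\ge0$ before each outcome $z\in[-1,1]$ that it receives. It stakes $0$ on its first $4h$ outcomes. For $j\ge1$, its phase $j$ consists of the outcomes numbered in $(4^jh,4^{j+1}h]$. It starts the phase with $w=e^{-h}$ and multiplies $w$ by $1+2^{-j}z$ after each outcome.

> **Algorithm 1: Chain-Perm (CP)**
>
> The input is an admissible sequence of subsets of $\Pi$, with $N_0=\{\pi_0\}$. At the first $k\ge1$ with $2^{2^k}\ge K!$, replace $N_k$ by $\Pi$ and drop the later sets. For each remaining $k\ge1$ and each $(\alpha,\beta)\in N_{k-1}\times N_k$, start a bettor with $h=2^{k+1}$. In round $t$:
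>
> 1. Set $y=\mathbf e_{\pi_0(t)}+\sum_{\text{bettors}}w\,(\mathbf e_{\beta(t)}-\mathbf e_{\alpha(t)})$, where $\mathbf e_i$ is the $i$th unit vector.
> 2. Play $p_t=y_+/\|y_+\|_1$ and receive $\ell_t$.
> 3. Set $g_i=\ell_{i,t}$ if $y_i\ge0$, and $g_i=\min\{\ell_{i,t},\hat\ell_t\}$ otherwise.
> 4. Give the outcome $z=g_{\alpha(t)}-g_{\beta(t)}$ to each bettor with $\alpha(t)\ne\beta(t)$.

**Theorem 2.** *On every schedule and for every $\pi$, CP satisfies*
$$R_\pi\le2\sqrt T+C\sum_{k\ge0}\psi_k\big(d(\pi,N_k)\big).$$

The distances in this bound are measured in hindsight. CP uses neither $T$ nor the future of the schedule, except through our choice of the sets $N_k$.

### 4.2 Unknown schedule

The lower bound adapts the construction of Shayestehmanesh et al. (2019) to days of unequal length.

**Theorem 3.** *Let $l\le K/2$ and let $t_1,\dots,t_l$ be positive integers. For every Learner that does not know the schedule, there are a dying schedule, losses, and an ordering $\pi$ with nonzero usage counts $t_1,\dots,t_l$, such that $R_\pi\ge c\sum_j\min\{t_j,\sqrt{t_j\log K}\}$.*

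*Proof.* Day $j$ has $t_j$ rounds, all losses are independent fair bits, and the best expert of each day dies at its end. Let $\pi$ begin with these experts in their order of dying. At least $K/2+1$ experts are alive on each day. The expected maximum of $K'\ge2$ independent $t$-step simple random walks is at least $c\min\{t,\sqrt{t\log K'}\}$ (Shayestehmanesh et al., 2019, proof of Theorem 2). Learner's expected loss on day $j$ is $t_j/2$, so summing over the days proves the claim in expectation. ∎

One algorithm matches this bound for all usage vectors at once.

**Theorem 4.** *There are sets $N_k$, depending only on $K$, with which CP satisfies, on every schedule and for every $\pi$,*
$$R_\pi\le C\sum_{i=1}^K\min\Big\{T_i(\pi),\sqrt{T_i(\pi)\log K}\Big\}.$$

*Proof Sketch.* Let $N_k$ contain all orderings $\pi^B$ with $|B|$ about $2^k/\log K$. By (1), the distance from $\pi$ to $N_k$ is at most the usage of $\pi$ outside its $|B|$ most used experts. Summing these tails gives the bound. ∎

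If $\pi$ uses $l$ experts, this is $O(\sqrt{Tl\log K})$, which recovers the adaptive bound for dying experts. It can be much smaller. If the sorted usage counts decay like $T/i^3$, it is $O(\sqrt{T\log K})$ for every $l$.

### 4.3 Known schedule

Let $Z_1,\dots,Z_K$ be independent simple random walks started at $0$, and define
$$W(S)=\mathsf E\max_\pi\sum_i|Z_i(T_i(\pi))|,\qquad\Phi(S)=\max_\pi\sum_i\sqrt{T_i(\pi)} .$$
Khintchine's inequality $\mathsf E|Z_i(t)|\ge\sqrt{t/2}$ gives $W\ge\Phi/\sqrt2$.

**Theorem 5.** *For every schedule, $V(S)\ge cW(S)$.*

*Proof Sketch.* Use random losses. The map from behaviors to usage vectors is Lipschitz, so the process indexed by behaviors dominates the one indexed by usage vectors. This handles $W$ without its absolute values, which cost an additional $\Phi$. To gain $\Phi$, we walk down an ordering and demote each expert that did badly on the rounds it would play. ∎

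**Theorem 6.** *For every schedule, $V(S)\le CW(S)$.*

*Proof Sketch.* We turn nets of usage vectors into nets of behaviors. At level $k$, an approximate usage vector identifies a set $B$ of $2^k$ experts that account for most rounds. Their relative order remains to be described, which could take about $k2^k$ bits. By Lemma 1, $O(2^k)$ bits suffice once the approximation from the previous level is given. We then apply Theorem 2. ∎

**Corollary 1.** *For every schedule, $V(S)\le C\sqrt{KT}$. Moreover, the algorithm of Theorem 4, which does not know $S$, has $R_\Pi\le C\sqrt{\log K}\;V(S)$.*

Both statements are tight. Suppose $T\ge K$ and one expert dies each night, with $K-1$ days of nearly equal length. Then $\Phi\ge c\sqrt{KT}$. For $T\ge K\log K$, Theorem 3 forces regret $c\sqrt{KT\log K}$ on some schedule, although that schedule has $V(S)\le C\sqrt{KT}$.

## 5 Algorithms for sleeping bandits

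Learner now draws one awake expert, called an arm, and observes only its loss. The schedule and the losses are fixed before the game, and we bound the expected ranking regret.

Restarting Exp3 each day gives $\tilde O(\sqrt{(m+1)KT})$, and Exp4 over $\Pi$ gives $O(K\sqrt{T\log K})$ (Auer et al., 2002). For unknown schedules with $m\le K/2$ and $T\ge(m+1)K$, the first bound is tight up to logarithms. As in Kleinberg et al. (2010), Nature hides one good arm each day and removes it at night. Knowing the schedule gives a polynomial improvement.

**Theorem 7.** *Suppose Learner knows $T$ and the awake set of each day, though not necessarily the lengths of the days. Then it can guarantee expected ranking regret $\tilde O\big(\sqrt{KT}\,(m+1)^{1/4}\big)$.*

The proof rests on a general result about lists. It says that the cost of finding the right list policy and the cost of finding the best arm of each list add, rather than multiply.

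**Theorem 8.** *Let $\mathcal L$ be a family of at most $e^H$ list policies on $n$ days, with lists of size at most $\lambda$. There is a bandit algorithm with expected regret $\tilde O\big(\sqrt{T(KH+n\lambda)}\big)$ against every comparator that fixes some $\Lambda\in\mathcal L$ and plays one arm of $\Lambda(x)$ throughout each day $x$.*

*Proof Sketch.* We build a procedure that improves on a given baseline strategy. It keeps weights on $\mathcal L$ and, each day, samples $\tilde O(\lambda)$ arms from them, which it tracks with a large learning rate. It also tests a few random arms. When a tested arm clearly beats the tracker, every list policy containing it has its weight doubled.

Large regret makes the comparator's weight grow. The total weight can grow quickly only if the sampled arms themselves beat the baseline, in which case the tracker has gained. The procedure therefore divides the baseline's regret by four, up to an additive term. We stack $O(\log T)$ copies of it. ∎

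*Proof of Theorem 7.* If $n>K^2$, use Exp4. Otherwise apply Lemma 2 with $s=\lceil\sqrt n\rceil$. Both $KH$ and $n\lambda$ are then $\tilde O(K\sqrt n)$, and Theorem 8 gives the bound. ∎

**Theorem 9.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. For all large $K$, some schedule with $T=m+1\ge c_\epsilon K^{2-\epsilon}$ forces expected ranking regret at least $c_\epsilon T$ on every bandit algorithm that knows it. Consequently, Theorem 7 is false with any exponent below $1/4$.*

## 6 Conclusion

Usage vectors govern the ranking regret on every schedule. With full information they determine the minimax regret up to a constant, and advance knowledge of the schedule saves at most a factor $O(\sqrt{\log K})$. With bandit feedback they yield small covers by lists, and advance knowledge halves the exponent of the number of nights. The exact bandit rate for $1\ll m\ll K^2$ remains open, as does a description of the schedules on which $V(S)$ can be attained in polynomial time.

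## A Proofs for Section 3

### A.1 Proof of Lemma 1

We localize the sampling argument of Dudley (1978). We may assume $s=|B|\ge1$ and $r>0$. Let $x_1,\dots,x_N$ be a maximal subset of the given set with pairwise distances greater than $r/4$. Assigning each point to a nearest $x_j$ gives parts of diameter at most $r/2$, so it suffices to bound $N$.

Sample each round independently with probability $\min\{1,8\ln(2N)/r\}$. A given pair agrees on the sample with probability at most $(2N)^{-2}$. So with probability at least $7/8$, all the $x_j$ are distinct on the sample.

Each $x_j$ differs from $x_1$ in at most $8\ln(2N)$ sampled rounds in expectation. With probability at least $1/2$, the average of these counts over $j$ is at most $16\ln(2N)$. Fix a sample with both properties. On it, at least $N/2$ distinct behaviors are within distance $32\ln(2N)$ of $x_1$.

Members of $\mathcal E_B$ agree on rounds with $S_t\cap B=\emptyset$. On the other rounds they act as orderings of $B$ on the sets $S_t\cap B$. With $z=\ln(2N)/s$, Theorem 1 therefore gives $N/2\le(e(1+32z))^{2s}$. Hence $z\le\ln4+2+2\ln(1+32z)$, which forces $z\le17$. ∎

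### A.2 Proof of Lemma 2

Let $\beta=2eK/s$. By Theorem 1, any sequence of $s$ days, with repetitions allowed, admits at most $\beta^s$ behaviors.

A *seed* consists of an index $i\in[s]$, days $x_j$ for $j\in[s]\setminus\{i\}$, and experts $a_1,\dots,a_{i-1}$. It defines a list policy as follows. Given a day $x$, set $x_i=x$ and consider the behaviors on $(x_1,\dots,x_s)$ that begin with $a_1,\dots,a_{i-1}$. The list for $x$ contains the experts that occupy position $i$ in at least a $1/(e\beta)$ fraction of these behaviors, and is empty if there are no such behaviors. Lists have size at most $e\beta$, and there are at most $s(nK)^s$ seeds.

Fix $\pi$ and a nonempty set $X$ of days. Given $x_1,\dots,x_s$, consider the behaviors that agree with $\pi$ in the first $i-1$ positions, and let $f_i$ be the fraction of them that also agree in position $i$. Then $\prod_if_i\ge\beta^{-s}$. By Markov's inequality applied to $\ln(1/f_i)$, at least a $1/(1+\ln\beta)$ fraction of the indices have $f_i\ge1/(e\beta)$.

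Now draw the $x_j$ independently and uniformly from $X$, draw $i$ uniformly, and let $a_j$ be the expert that $\pi$ plays on $x_j$. Given the resulting seed, $x_i$ is uniform on $X$. So some seed contains the choice of $\pi$ on at least a $1/(1+\ln\beta)$ fraction of $X$.

Apply this repeatedly to the days not yet covered. After $J=\lfloor(1+\ln\beta)\ln n\rfloor+1$ steps none remain. Let $\mathcal L$ consist of all daywise unions of the policies of $J$ seeds. Its lists have size at most $Je\beta$, and $\ln|\mathcal L|\le J\ln(s(nK)^s)$. ∎

## B Proofs for Section 4

The function $\psi_k$ is nondecreasing and satisfies
$$\psi_k(x+y)\le4\psi_k(x)+4\psi_k(y),\quad\sum_k\psi_k(x)\le6x,\quad\psi_{k+1}(x)\le\sqrt2\,\psi_k(x),\quad\psi_k(x/4)\le\tfrac12\psi_k(x).\tag{2}$$

Let $(d_k)$ be a bounded sequence of nonnegative integers, and let $\kappa$ be the first index with $d_\kappa<2^\kappa$. Then
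$$d_\kappa+\sum_{k\le\kappa}\sqrt{2^kd_k}\le5\sum_k\psi_k(d_k).\tag{3}$$
Indeed, the left side is zero if $\kappa=0$. Otherwise $\sqrt{2^kd_k}=\psi_k(d_k)$ for $k<\kappa$, and each of the two remaining terms is less than $2^\kappa\le2\psi_{\kappa-1}(d_{\kappa-1})$.

For a nonnegative vector $v$, let $\theta_k(v)$ be the sum of all but its $2^k$ largest entries. Write $v_{(i)}$ for its $i$th largest entry, padding with zeros. Since $\theta_k(v)\le\sum_{j\ge k}2^jv_{(2^j)}$, we have the following form of Stechkin's inequality:
$$\sum_k\sqrt{2^k\theta_k(v)}\le\sum_j2^{j/2}\sqrt{v_{(2^j)}}\sum_{k\le j}2^{k/2}\le3.5\sum_j2^j\sqrt{v_{(2^j)}}\le7\sum_i\sqrt{v_i}.\tag{4}$$

### B.1 Proof of Theorem 2

Consider phase $j$ of a bettor, possibly unfinished. Let $\eta=2^{-j}$ and let $w'$ be the value of $w$ after the last update of the phase. Over the phase, $\sum wz=(w'-e^{-h})/\eta$, which is at least $-2^je^{-h}$.

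The phase has at most $3h/\eta^2$ outcomes, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore $w'\ge1+\ln w'\ge1-4h+\eta\sum z$, which gives $\sum(1-w)z\le4h2^j$.

After $N$ outcomes, every phase that has begun satisfies $2^j\le\sqrt{N/h}$. The initial outcomes contribute at most $\min\{N,4h\}\le2\sqrt{Nh}$ to $\sum(1-w)z$. Summing over the phases,
$$-\sum wz\le2e^{-h}\sqrt N,\qquad\sum(1-w)z\le10\sqrt{Nh}.\tag{5}$$

In each round, $y$ is supported on $S_t$ and its entries sum to one. The terms of $\sum_iy_i(g_i-\hat\ell_t)$ with $y_i>0$ sum to zero, and the others are nonnegative. Thus
$$\hat\ell_t\le y\cdot g=g_{\pi_0(t)}-\sum_{\text{bettors}}wz,$$
where $z=0$ for a bettor that receives no outcome. Also $g\le\ell_t$ coordinatewise.

Let $d_k=d(\pi,N_k)$, let $\pi_k\in N_k$ attain this distance, and take $\kappa$ as in (3). Replacing a set by $\Pi$ only lowers $d_k$, and $\kappa$ is at most the index of that set. The outcomes of the bettors $(\pi_{k-1},\pi_k)$ for $1\le k\le\kappa$ telescope to $g_{\pi_0(t)}-g_{\pi_\kappa(t)}$.

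Apply the second bound of (5) to these bettors and the first bound to all others. Since $\sum_{k\ge1}|N_{k-1}||N_k|e^{-2^{k+1}}\le1$,
$$R_\pi\le d_\kappa+R_{\pi_\kappa}\le d_\kappa+2\sqrt T+10\sum_{k=1}^\kappa\sqrt{2^{k+1}(d_{k-1}+d_k)}.$$
The theorem follows from (3). ∎

### B.2 Proof of Theorem 4

Let $k_0$ be the least positive integer with $2^{k_0}\ge\log_2K$. For $k<k_0$, let $N_k$ be a single ordering. For $k\ge k_0$, let $N_k$ contain all $\pi^B$ with $|B|=\min\{K,2^{k-k_0}\}$. There are at most $K^{|B|}\le2^{2^k}$ of these, so the sequence is admissible.

Fix $\pi$. Let $u$ be the sum of its usage counts that are below $2^{k_0}$, and let $v$ be $\mathbf T(\pi)$ with those counts set to zero. For $k<k_0$ we have $d(\pi,N_k)\le T=u+\|v\|_1$. For $k\ge k_0$, (1) gives $d(\pi,N_k)\le u+\theta_{k-k_0}(v)$. By (2) and (4),
$$\sum_k\psi_k(d(\pi,N_k))\le C\Big(u+\sum_i\sqrt{2^{k_0}v_i}\Big)=C\sum_i\min\Big\{T_i(\pi),\sqrt{2^{k_0}T_i(\pi)}\Big\}.$$
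The last sum is at least $\sum_i\sqrt{T_i(\pi)}\ge\sqrt T$, and $2^{k_0}\le2\log_2K$. Theorem 2 completes the proof. ∎

### B.3 Bernoulli processes on the cube

For a finite metric space $(X,d)$, define
$$\gamma(X)=\inf\max_{x\in X}\sum_k\psi_k(d(x,N_k)),$$
where the infimum is over admissible sequences of subsets of $X$. By (2), two relaxations change $\gamma$ by only a constant factor.

- The $N_k$ may lie in a larger metric space. Moving each point to its nearest point of $X$ at most doubles the distances.
- It suffices that $|N_0|=1$ and $\ln|N_k|\le C2^k$. Repeating $N_0$ a constant number of times at the start restores admissibility.

For finite $X\subset\mathbb R^N$, let $b(X)=\mathsf E\max_{x\in X}\varepsilon\cdot x$, where $\varepsilon$ is a vector of independent uniform signs. We use Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand, 2005). Together they state that $b(X)$ is within universal constant factors of
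$$\inf\ \max_{x\in X}\Big(\|x-z_x\|_1+\sum_k2^{k/2}\operatorname{dist}_2(z_x,U_k)\Big),\tag{6}$$
where the infimum is over points $z_x\in\mathbb R^N$ and admissible sequences $U_k\subset\mathbb R^N$.

**Lemma 3.** *For $X\subseteq\{0,1\}^N$ with the Hamming distance, $c\gamma(X)\le b(X)\le C\gamma(X)$.*

*Proof.* Given $z_x$ and $U_k$, round each $u\in U_k$ to a nearest $\bar u\in\{0,1\}^N$. In a coordinate where $\bar u$ and $x$ differ, either $|x-z_x|$ or $|z_x-u|$ is at least $1/4$. Hence
$$d(x,\bar u)\le4\|x-z_x\|_1+16\|z_x-u\|_2^2.$$
By (2) and $\psi_k(y)\le\sqrt{2^ky}$, $\gamma(X)$ is at most a constant times (6).

Conversely, take admissible $N_k\subseteq X$. Set $U_0=N_0$ and $U_k=N_0\cup\dots\cup N_{k-1}$ for $k\ge1$, which is admissible. For $x\in X$, put $d_k=d(x,N_k)$, take $\kappa$ as in (3), and let $z_x$ be a point of $N_\kappa$ nearest to $x$. Then $\|x-z_x\|_1=d_\kappa$. The distance $\operatorname{dist}_2(z_x,U_k)$ is zero for $k>\kappa$, and otherwise at most $\sqrt{d_{\max(k-1,0)}}+\sqrt{d_\kappa}$. By (3), the quantity (6) is at most $C\gamma(X)$. ∎

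We apply the lemma to two subsets of $\{0,1\}^{T\times K}$:

- $\mathcal B$ contains the vectors $(\mathbf 1[\pi(t)=i])_{t,i}$. Its Hamming distance is $2d(\pi,\pi')$.
- $\mathcal U$ contains the vectors $(\mathbf 1[t\le T_i(\pi)])_{t,i}$. Its Hamming distance is $\|\mathbf T(\pi)-\mathbf T(\pi')\|_1\le2d(\pi,\pi')$.

Note that $b(\mathcal U)=\mathsf E\max_\pi\sum_iZ_i(T_i(\pi))\le W$. For a bound in the other direction, center each $|Z_i(T_i(\pi))|$, whose mean is at most $\sqrt{T_i(\pi)}$, and symmetrize. This gives $W\le\Phi+2\,\mathsf E\max_\pi\sum_i\varepsilon_i|Z_i(T_i(\pi))|$. The contraction principle removes the absolute values, and $\varepsilon_iZ_i$ has the law of $Z_i$. Thus
$$\max\{b(\mathcal U),\Phi/\sqrt2\}\le W\le\Phi+2b(\mathcal U).\tag{7}$$

### B.4 Proof of Theorem 5

The losses $\ell_{i,t}=(1-\varepsilon_{t,i})/2$ show that $V(S)\ge b(\mathcal B)/2$. The natural map from $\mathcal B$ onto $\mathcal U$ does not increase distances, so $\gamma(\mathcal U)\le\gamma(\mathcal B)$. Lemma 3 then gives $b(\mathcal U)\le Cb(\mathcal B)$. By (7), it remains to show that $b(\mathcal B)\ge\Phi/12$.

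Let $\pi$ attain $\Phi$. For $A\subseteq[K]$, let $D=\{t:S_t\not\subseteq A\}$ and $D_i=\{t\in D:\pi(t)=i\}$. If $A$ is uniformly random, then $\pi(t)\in A$ and $t\in D$ both hold with probability at least $1/4$, because $|S_t|\ge2$. Also $\sqrt{|D_i|}\ge|D_i|/\sqrt{T_i(\pi)}$ whenever $T_i(\pi)>0$. We can therefore fix $A$ with $\sum_{i\in A}\sqrt{|D_i|}\ge\Phi/4$.

Visit the members of $A$ in the order of $\pi$. On reaching $i$, let $D_i'$ be the set of rounds in $D$ in which $i$ is awake and no previously kept expert is awake. Keep $i$ if $\sum_{t\in D_i'}\varepsilon_{t,i}>0$. The set $D_i'$ contains $D_i$ and depends only on the signs of earlier experts. So the positive part of this sum has expectation at least $\sqrt{|D_i|/8}$.

Let $\pi'$ list the kept experts in the order of $\pi$, then the experts outside $A$, and then the rest. Within $D$, a kept expert $i$ is played exactly on $D_i'$, and all remaining rounds go to experts outside $A$. The signs $\varepsilon_{t,i}$ with $t\notin D$ or $i\notin A$ are independent of $\pi'$. Hence
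$$b(\mathcal B)\ge\mathsf E\sum_t\varepsilon_{t,\pi'(t)}\ge\sum_{i\in A}\sqrt{|D_i|/8}\ge\Phi/12 .\qquad∎$$

### B.5 Proof of Theorem 6

By Theorem 2, $V(S)\le2\sqrt T+C\gamma(\mathcal E)$, and $\sqrt T\le\Phi$. By Lemma 3 and (7), it suffices to prove
$$\gamma(\mathcal E)\le C(\gamma(\mathcal U)+\Phi).$$

Take a nearly optimal admissible sequence for $\mathcal U$ and replace each set by its union with the earlier ones. This gives increasing sets $M_k$ of usage vectors with $\ln|M_k|\le C2^k$. For every $\pi$, the $\ell_1$ distances $a_k$ from $\mathbf T(\pi)$ to $M_k$ satisfy $\sum_k\psi_k(a_k)\le\gamma(\mathcal U)+1$. For $v\in M_k$, let $B_k(v)$ index its $\min\{K,2^k\}$ largest entries.

*The nets.* Let $N_0$ be any one behavior. For $k\ge1$, consider each $x\in N_{k-1}$, each $v\in M_k$ and each $\rho\in\{4^{-j}T:0\le j\le k\}$. The set
$$\{y\in\mathcal E_{B_k(v)}:d(x,y)\le9\rho\}$$
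has diameter at most $18\rho$. Five applications of Lemma 1 split it into at most $e^{85\cdot2^k}$ parts of diameter at most $\rho$. Put one point from each nonempty part into $N_k$. Then
$$\ln|N_k|\le\ln|N_{k-1}|+\ln|M_k|+\ln(k+1)+85\cdot2^k,$$
so $\ln|N_k|\le C2^k$.

*Approximation by few experts.* Fix $\pi$, let $v\in M_k$ be nearest to $\mathbf T(\pi)$, and let $B=B_k(v)$. Since $\theta_k$ is 1-Lipschitz in $\ell_1$,
$$\sum_{i\notin B}T_i(\pi)\le a_k+\theta_k(v)\le2a_k+\theta_k(\mathbf T(\pi)).$$
By (1), $d(\pi,\pi^B)\le r_k:=\min\{T,\,2a_k+\theta_k(\mathbf T(\pi))\}$. The sequence $r_k$ is nonincreasing. By (2) and (4), $\sum_k\psi_k(r_k)\le C(\gamma(\mathcal U)+\Phi)$.

*Smoothing the radii.* Set $\rho_0=T$. Let $\rho_k=\rho_{k-1}/4$ if $r_k\le\rho_{k-1}/4$, and $\rho_k=\rho_{k-1}$ otherwise. By induction, $r_k\le\rho_k\le\max\{4r_k,\rho_{k-1}/4\}$. Thus
$$\psi_k(\rho_k)\le16\psi_k(r_k)+\psi_{k-1}(\rho_{k-1})/\sqrt2.$$
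Summing over $k\ge1$ and using $\psi_0(T)=\sqrt T$ gives $\sum_k\psi_k(\rho_k)\le C(\gamma(\mathcal U)+\Phi)$.

*Distance to the nets.* We claim that $d(\pi,N_k)\le2\rho_k$. This is clear for $k=0$. Suppose $x\in N_{k-1}$ has $d(\pi,x)\le2\rho_{k-1}\le8\rho_k$. Then $d(\pi^B,x)\le9\rho_k$, so the triple $(x,v,\rho_k)$ contributes a point of $N_k$ within $\rho_k$ of $\pi^B$. That point is within $r_k+\rho_k\le2\rho_k$ of $\pi$, which proves the claim. The required bound on $\gamma(\mathcal E)$ follows. ∎

### B.6 Proof of Corollary 1

Apply Lemma 1 with $B=[K]$ a total of $\lfloor2^k/K\rfloor$ times. This gives nets with $|N_0|=1$, $\ln|N_k|\le17\cdot2^k$, and radius $2^{-\lfloor2^k/K\rfloor}T$. Hence
$$\gamma(\mathcal E)\le C\sum_k\sqrt{2^{k-\lfloor2^k/K\rfloor}T}\le C\sqrt{KT},$$
and Theorem 2 gives the first claim. For the second, Theorem 4 gives $R_\Pi\le C\sqrt{\log K}\,\Phi$, and Theorem 5 gives $\Phi\le CV(S)$. ∎

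## C Proofs for Section 5

### C.1 Proof of Theorem 8

Increasing the integer $\lambda$ if necessary, we assume $n\lambda\ge KH$. If $\lambda\ge K$, restarting Exp3 each day suffices, so we assume $\lambda<K$. Let $\tau$ be the least power of two that is at least $T/n$. For a large universal constant $C_0$, set
$$\delta=\sqrt{\lambda\tau},\qquad L=\lceil C_0\ln(KT)\rceil,\qquad\nu=(108L^5)^2,\qquad\eta=\frac1{2\sqrt\nu\,\delta},\qquad\Delta=3L\sqrt\nu\,\delta .$$
Let $y_0$ be the least power of two that is at least $12L\Delta$. Since $n\delta\le\sqrt{2n\lambda T}$, it suffices to prove regret $\tilde O(n\delta)$. Fix a comparator, and let $a_t^*$ be its arm in round $t$.

We first describe a procedure that plays a fixed subsequence of the rounds, which it does not know in advance. In each of its rounds it is told the current day and a *baseline* distribution $q_t$ on the awake arms. For now the sequence $(q_t)$ is fixed. We treat the baseline as an extra arm $0$, played by drawing from $q_t$, with mean loss $\ell_{0,t}=q_t\cdot\ell_t$.

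The procedure starts a new *piece* whenever the day changes or the current piece has $\tau$ rounds. There are at most $2n$ pieces. Dyadic intervals are counted from the start of a piece and must lie inside it. They have at most $L$ different lengths, and every interval in a piece is a disjoint union of at most $L$ of them.

> **Algorithm 2: Improve**
>
> Give each $\Lambda\in\mathcal L$ weight 1. For each piece, lying in day $x$:
>
> 1. **Fast arms.** Let $\mu(a)$ be the fraction of the weight on policies with $a\in\Lambda(x)$. Make $\nu\lambda$ independent draws, each returning $a$ with probability $\mu(a)/\lambda$ and nothing with the remaining probability. Let $P$ contain $0$ and the arms drawn. Set $\eta_a=\eta$ for $a\in P$, and $\eta_a=\eta\lambda/K$ for the other awake arms. Set $v_a=1$ for all these arms.
> 2. **Tests.** Draw $(y,h)$ uniformly from the pairs of powers of two with $y_0\le y\le h\le\tau$. If there is no such pair, run no tests. Draw a uniform set $A\subseteq[K]$ of size $\min\{K,\lceil\lambda y/\delta\rceil\}$, and set $\rho=Lh/y^2$. At the start of each block of $h$ rounds, restart a counter at $0$ for every awake $a\in A$. A counter stops for the rest of the block when it falls below $-2Ly$ or becomes at least $3y/4$. In the second case, $a$ is *flagged*.
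> 3. **Play.** In each round let $p_t(a)\propto\eta_av_a$, and write $X$ for the observed loss. Do exactly one of the following, and then add $1$ to every $v_a$.
>    - With probability $1/2$, play $I\sim p_t$ and multiply every $v_a$ by $F_a=\dfrac{1+\eta_aX}{1+\eta_aX\mathbf 1[I=a]/p_t(a)}$.
>    - With probability $\rho$ for each arm $a$ whose counter is running, toss a fair coin. On heads, play from $p_t$ and add $2X/\rho$ to that counter. On tails, play $a$ and subtract $2X/\rho$.
>    - With the remaining probability, play from $p_t$.
> 4. **Update.** At the end of the piece, double the weight of every $\Lambda$ such that $\Lambda(x)$ contains a flagged arm.

Step 1 is valid because $\sum_a\mu(a)\le\lambda$. Step 3 is valid because $|A|\rho\le(2\lambda y/\delta)(L\tau/y^2)=2L\delta/y\le1/2$.

**Lemma 4.** *Let $R(q)=\sum_t(\ell_{0,t}-\ell_{a_t^*,t})$, summed over the rounds that Improve plays. On these rounds, Improve has expected regret at most $R(q)/4+CnL^2\Delta$.*

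*Proof.* Write $b_t=p_t\cdot\ell_t$, and for an interval $J$ write $G_J(a)=\sum_{t\in J}(b_t-\ell_{a,t})$. Steps (a) to (e) concern one piece and are conditional on everything before it. Given $P$, the sequence $(p_t)$ is independent of $(y,h,A)$, because only the first option of step 3 feeds observations to $v$.

*(a) Tracking.* We claim that with probability at least $1-1/(KT)$, for every interval $J$,
$$G_J(a)\le\Delta\ \text{ for }a\in P,\qquad G_J(a)\le\Delta K/\lambda\ \text{ for all awake }a.\tag{8}$$
Let $\xi=\eta_aX\mathbf 1[I=a]/p_t(a)$. Then $F_a\le1+\eta_aX-\xi+\xi^2$ and $1/F_a\le1-\eta_aX+\eta_a^2+\xi$. Given the past and that the first option is chosen,
$$\mathsf EF_a\le1+\eta_a(b_t-\ell_{a,t})+\frac{\eta_a^2}{p_t(a)},\qquad\mathsf E\frac1{F_a}\le1-\eta_a(b_t-\ell_{a,t})+\eta_a^2 .$$

Multiply the first inequality by $v_a$ and sum over $a$. The linear terms cancel by the definition of $p_t$. Since $\sum_a\eta_a\le3\nu\lambda\eta$, the quadratic terms sum to
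$$\Big(\sum_a\eta_av_a\Big)\Big(\sum_a\eta_a\Big)\le3\nu\lambda\eta^2\sum_av_a\le\frac1\tau\sum_av_a.$$
So $\mathsf E\sum_av_a\le e(K+1)(\tau+1)$ throughout the piece.

Put $F_a=1$ in rounds in which the first option is not chosen. Iterating the second inequality gives
$$\mathsf E\Big[\exp\big(\tfrac12\eta_aG_J(a)-\tfrac12\eta_a^2\tau\big)\Big/\prod_{t\in J}F_a\Big]\le1.$$
Since $v_a\ge1$ at the start of $J$, the product is at most the value of $v_a$ at the end of $J$. Apply Markov's inequality to both expectation bounds and take a union bound over $a$ and $J$. With the stated probability, $G_J(a)\le L/\eta_a+\eta_a\tau$ for all $a$ and $J$. As $\eta_a\tau\le\delta$, this implies (8).

*(b) Accuracy and cost of the tests.* An increment of a running counter has conditional mean $b_t-\ell_{a,t}$, conditional second moment at most $4/\rho$, and absolute value at most $2/\rho\le2y/L$. The counter minus the sum of these means is therefore a martingale with predictable variation at most $4y^2/L$ and increments bounded by $4y/L$.

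By the maximal inequality of Freedman (1975), this martingale ever leaves $[-y/4,y/4]$ with probability at most $2e^{-L/144}$. So with probability at least $1-1/(KT)$, every counter stays within $y/4$ of the sum of its means. We then call the tests *accurate*.

Each counter adds $-(\rho/2)\,\mathsf E[\text{its final value}]\le2\rho Ly$ to the expected loss, relative to $\sum_tb_t$. There are at most $(2\lambda y/\delta)(\tau/h)$ counters in the piece. The tests thus cost at most $4L^2\delta$.

*(c) Large regret flags the comparator.* Let $a^*$ be the comparator's arm in the piece, and let $u=G_{\text{piece}}(a^*)$. Suppose $u\ge Ly_0$, and let $y^*$ be the largest power of two with $Ly^*\le u$. Then $y^*\ge y_0$ and $y^*>u/(2L)$.

Take an inclusion-minimal interval $J$ with $G_J(a^*)\ge Ly^*$. Every subinterval $J'$ of $J$ has $G_{J'}(a^*)>-Ly^*$, since otherwise one of the two parts of $J\setminus J'$ would contradict minimality. Some dyadic subinterval $J^*$ of $J$ has $G_{J^*}(a^*)\ge y^*$, and its length $h^*$ is at least $y^*$.

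Suppose that $(y,h)=(y^*,h^*)$ and $a^*\in A$. If the tests are accurate, the counter of $a^*$ on $J^*$ never falls below $-2Ly$ and reaches $3y/4$, so $a^*$ is flagged. Given $P$ and $(p_t)$, these parameters are drawn with probability at least $L^{-2}\min\{1,\lambda u/(2L\delta K)\}$. When (8) holds, this is at least $\lambda u/(L^2\Delta K)$, because $u\le\Delta K/\lambda$ and $\Delta\ge2L\delta$. Accounting for the two failure events and using $u\le\tau\le KT$, we get
$$\mathsf Eu\le Ly_0+1+L^2\Delta+\frac{L^2\Delta K}\lambda\Pr(a^*\text{ is flagged}).\tag{9}$$

*(d) Gain over the baseline.* For a set $Q$ of arms containing $0$, define
$$\Psi(Q)=\sum_{J\text{ dyadic}}\ \max_{a\in Q}\Big(\sum_{t\in J}(\ell_{0,t}-\ell_{a,t})-2\Delta\Big)_+ .$$
This is a deterministic, monotone, submodular function with $\Psi(\{0\})=0$.

Assume (8). Choose an interval length that contributes at least $\Psi(P)/L$, and suppose $j$ of its intervals contribute positively. On each of them, apply (8) to the maximizing arm. On the at most $j+1$ gaps, apply (8) to arm $0$. This gives $\sum_t(\ell_{0,t}-b_t)\ge\Psi(P)/L-\Delta$. Since $\Psi(P)/L\le\tau$ always holds, including the failure event gives
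$$\mathsf E\Psi(P)/L\le\mathsf E\sum_t(\ell_{0,t}-b_t)+\Delta+2.\tag{10}$$

*(e) Flags are paid for by the gain.* Let $\iota(a)=\Psi(P\cup\{a\})-\Psi(P)$. Suppose that (8) holds, the tests are accurate, and $a$ is flagged. Then $G_J(a)\ge y/2$ on some interval, so $G_J(a)\ge y/(2L)$ on some dyadic interval $J$.

By (8), on this $J$ the arm $a$ beats every member of $P$, including $0$, by at least $y/(2L)-\Delta$. Hence $\iota(a)\ge y/(2L)-3\Delta\ge y/(4L)$. A flag also requires $a\in A$, which has probability at most $2\lambda y/(\delta K)$ given $y$ and $P$. Therefore
$$\Pr(a\text{ is flagged})\le\frac{8L\lambda}{\delta K}\mathsf E\iota(a)+\frac2{KT}.$$

The quantity $\sum_a(\mu(a)/\lambda)\,\mathsf E\iota(a)$ is the expected increase of $\Psi$ from one more draw in step 1. By submodularity, it is at most the expected increase from each of the $\nu\lambda$ earlier draws, and so at most $\mathsf E\Psi(P)/(\nu\lambda)$. Thus
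$$\sum_a\mu(a)\Pr(a\text{ is flagged})\le\frac{8L\lambda}{\nu\delta K}\mathsf E\Psi(P)+\frac{2\lambda}{KT}.\tag{11}$$

*(f) Summing over the pieces.* In each piece the total weight grows by a factor of at most $1+\sum_{a\text{ flagged}}\mu(a)$. The comparator's list policy doubles its weight whenever $a^*$ is flagged. Hence
$$\ln2\sum_{\text{pieces}}\mathbf 1[a^*\text{ flagged}]\le H+\sum_{\text{pieces}}\ \sum_{a\text{ flagged}}\mu(a).$$

Let $U=\sum_{\text{pieces}}\mathsf Eu$. Combine this inequality with (9) and (11), and use $KH\le n\lambda$. We obtain
$$U\le CnL^2\Delta+\frac{12L^3\Delta}{\nu\delta}\sum_{\text{pieces}}\mathsf E\Psi(P)=CnL^2\Delta+\frac1{3L}\sum_{\text{pieces}}\mathsf E\Psi(P).$$
Over all pieces, $\mathsf E\sum_t(\ell_{0,t}-b_t)=R(q)-U$. By (10), $U\le CnL^2\Delta+(R(q)-U)/3$, so $U\le R(q)/4+CnL^2\Delta$. Adding the cost of the tests from (b) proves the lemma. ∎

We now remove the baseline. Let $j^*=\lceil\log_2T\rceil$, and assign each round independently to a layer $j\in\{0,\dots,j^*\}$ with probability $\omega_j=2^j/(2^{j^*+1}-1)$. A layer plays and receives feedback only in its own rounds. Let $q_t^j$ be the distribution of the arm that layer $j$ would play, given the past, if round $t$ were assigned to it. Layer $0$ plays the awake arm with the smallest index. Layer $j\ge1$ is a copy of Improve with baseline $q_t^{j-1}$.

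Condition on all the assignments and on the internal randomness of the layers below $j$. Layer $j$ then faces fixed rounds, losses and baselines, so Lemma 4 applies. Let
$$x_j=\sum_{t=1}^T\mathsf E\big[q_t^j\cdot\ell_t-\ell_{a_t^*,t}\big].$$
The assignment of round $t$ is independent of $q_t^j$ and $q_t^{j-1}$. Averaging Lemma 4 therefore gives
$$\omega_jx_j\le\tfrac14\omega_jx_{j-1}+CnL^2\Delta=\tfrac12\omega_{j-1}x_{j-1}+CnL^2\Delta .$$
Since $\omega_0x_0\le1$, every $\omega_jx_j$ is at most $1+2CnL^2\Delta$. The total expected regret is $\sum_j\omega_jx_j=\tilde O(n\delta)$. ∎

### C.2 Proof of Theorem 9

Let $r=\lfloor K/2\rfloor$, $k=\lceil6/\epsilon\rceil$, $s=\lfloor r^{1-\epsilon}\rfloor$ and $T=\lfloor2^{-k-2}rs\rfloor$. We need vectors $v_1,\dots,v_T\in\mathbb F_2^r$, each with at most $k$ nonzero entries, such that any $s$ of them are linearly independent.

These exist by a standard random construction. Let each $v_t$ be the sum of $k$ independent uniform unit vectors. If $j\le s$ given vectors sum to zero, their $jk$ unit vectors can be matched into equal pairs. This has probability at most $(jk/r)^{jk/2}$. The union bound $\sum_{j\ge1}\big(r^2(kr^{-\epsilon})^{k/2}\big)^j$ is below one for large $r$.

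There are $r$ *safe* arms, each with constant loss $1/2$, and safe arm $i$ is awake in round $t$ when $v_{t,i}=1$. There are also $r$ *risky* arms, which are always awake. The $v_t$ are distinct, so $m=T-1$. Nature draws a uniform $x\in\mathbb F_2^r$ and a uniform risky arm $a^*$. The loss of $a^*$ in round $t$ is the bit $\langle x,v_t\rangle$. The other risky arms have independent fair bits as losses.

Consider the ordering that lists the safe arms with $x_i=1$, then $a^*$, and then the rest. It has loss $0$ if $x$ vanishes on the support of $v_t$, and loss $1/2$ otherwise. Its expected total loss is at most $T/2-2^{-k-1}T$.

Compare this game with the null game, in which all risky losses are independent fair bits. In the null game Learner's expected loss is $T/2$, and it pulls $a^*$ more than $s$ times with probability at most $T/(rs)\le2^{-k-2}$. By linear independence, the first $s$ pulls of $a^*$ return independent fair bits in the real game too, even if the rounds are chosen adaptively. The two games can therefore be coupled to agree unless $a^*$ is pulled more than $s$ times.

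Learner's expected loss in the real game is thus at least $T/2-2^{-k-2}T$, and its expected regret is at least $2^{-k-2}T$. Some fixed table of losses attains this bound.

Finally, a regret bound $\tilde O(\sqrt{KT}(m+1)^\alpha)$ would imply $T^{1/2-\alpha}\le K^{1/2+o(1)}$ on these schedules. This requires $(2-\epsilon)(1/2-\alpha)\le1/2$ for every $\epsilon\in(0,1)$, and so $\alpha\ge1/4$. ∎
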